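# Learning over Finite Groups Using One Class Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Boneh extended the Kushilevitz–Mansour algorithm from the boolean cube to finite nilpotent groups. The extension finds the large Fourier coefficients of a boolean function $f$, and so learns $f$ in time polynomial in its Fourier $L_1$-norm. He proved this for direct powers of a fixed $p$-group and sketched the general case using Clifford theory.

We give a short proof of the general theorem. The function $\psi(g)=\mathrm E_{x,y}[f(xgy)f(xy)]$ is a nonnegative combination of characters, and it remains one when restricted to any subgroup. Its coefficients have all the properties that the search requires.

## 1 Introduction

Many learning algorithms work by locating the large Fourier coefficients of the target. Kushilevitz and Mansour [9], building on Goldreich and Levin [5], showed how to do this on $\{0,1\}^n$ with membership queries. Boneh [3] replaced the parity functions by the matrix entries of the irreducible representations of a finite group. The purpose of this paper is to simplify the proof of his theorem. We start with the model.

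**Definition 1.1** *An algorithm* learns *$f:G\to\{-1,1\}$ if, given $\epsilon,\delta\in(0,1)$ and the values of $f$ at points of its choice, it outputs with probability at least $1-\delta$ a hypothesis $h$ such that $\Pr_x[h(x)\ne f(x)]<\epsilon$. Here $x$ is uniform on $G$.*

The KM algorithm is a search through prefixes of parity functions. Each prefix has a weight, and the search succeeds for three reasons. The weights can be estimated by sampling. The weights on each level are nonnegative and sum to one. Extending a prefix cannot increase its weight.

In [3] the levels are the members of a chain of normal subgroups of $G$, and a prefix is a representation $\sigma$ of one of them. Its weight is the squared norm of a projection of $f$ associated with $\sigma$. Most of the work goes into these weights. One proves a trace identity by cases on elementary matrices, derives a formula for the projection, and squares that formula to obtain an estimator. When $G$ is not a direct power, Clifford's theorem is needed to divide the representations of $G$ into classes. The computation is then repeated with conjugate representations and their multiplicities [3, Appendix B].

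We instead define the weight of $\sigma$ to be the coefficient of its character in
$$\psi(g)=\mathop{\mathrm E}_{x,y\in G}[f(xgy)f(xy)].$$
This is an expectation by definition, so no estimator has to be derived. One application of Parseval's identity expands $\psi$ in the characters of $G$. Evaluating the expansion at $g=1$ bounds the total weight of a level, and restricting it to a subgroup compares consecutive levels. The analysis uses no projections, normality, product structure or Clifford theory. It therefore treats product groups, $p$-groups and nilpotent groups together.

The search along a subgroup chain and the degree bound of Lemma 3.1 are Boneh's. For Abelian $G$, the function $\psi$ is the usual autocorrelation; see [1, 4] for algorithms in that case. Restricting a positive definite class function along a subgroup chain is a standard construction in the theory of the infinite symmetric group, where the resulting weights are called coherent systems [7, §9]. Havlíček, Strelchuk and Temme [6] ran a KM search on a branching diagram to simulate certain quantum circuits. Our contribution is to use the coherent system of $\psi$ as the weights in Boneh's search.

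For direct powers alone, a short argument is already available. The basis is then a tensor product, and the KM algorithm extends to such bases without representation theory. Koriche and Bounia [8] carry this out for real product bases, with the same median-of-means estimate that we use. That argument does not cover general $p$-groups, for which the sketch in [3] is the only earlier argument we know.

## 2 Learning from the Large Coefficients

This section contains two standard lemmas. Expectations over finite sets are uniform, and $(u,v)=\mathrm E_x[u(x)\overline{v(x)}]$. For an orthonormal basis $B$ of the complex functions on $G$, write $c_b=(f,b)$ and $L_B(f)=\sum_{b\in B}|c_b|$. Throughout, $f$ takes values in $\{-1,1\}$. Thus $\sum_b|c_b|^2=1$ and $L_B(f)\ge1$.

The first lemma, from [9, 3], turns coefficients into a hypothesis.

**Lemma 2.1** *Suppose $S\subseteq B$ contains every $b$ with $|c_b|>\beta$, and $|\tilde c_b-c_b|\le\eta$ for $b\in S$. Put $u=\sum_{b\in S}\tilde c_b\,b$ and $h=\mathrm{sign}(\mathrm{Re}\,u)$, with $\mathrm{sign}(0)=1$. Then $\Pr[h\ne f]\le\beta L_B(f)+|S|\eta^2$.*

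**Proof** At each point where $h$ errs, $|f-u|\ge1$. By Parseval's identity,
$$\Pr[h\ne f]\le\|f-u\|^2\le\sum_{b\notin S}|c_b|^2+|S|\eta^2\le\beta L_B(f)+|S|\eta^2.\qquad\square$$

**Lemma 2.2** *Let $X$ be a complex random variable with $\mathrm E|X|^2\le1$, and let $\eta,\gamma\in(0,1)$. From $O(\eta^{-2}\log(2/\gamma))$ independent samples one can estimate $\mathrm EX$ to within $\eta$, with failure probability at most $\gamma$.*

**Proof** By Chebyshev's inequality, the mean of $\lceil16/\eta^2\rceil$ samples is within $\eta/2$ of $\mathrm EX$ with probability at least $3/4$. Take $r=\lceil 8\ln(1/\gamma)\rceil$ independent such means. By Hoeffding's inequality, more than half of them are this accurate, except with probability $e^{-r/8}\le\gamma$. In that case the medians of their real and imaginary parts are each accurate to within $\eta/2$. □

## 3 Representations and Characters

For a finite group $M$, let $\mathrm{Irr}(M)$ consist of one unitary matrix representation from each equivalence class of irreducible representations. We write $d_\rho$ for the degree of $\rho$ and $\chi_\rho=\mathrm{Tr}\,\rho$ for its character, so $\chi_\rho(1)=d_\rho$. The proof uses two textbook facts [10, Chapters 1 and 2].

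**Orthogonality.** The functions
$$b_{\rho,k,l}(x)=\sqrt{d_\rho}\,\rho_{k,l}(x),\qquad\rho\in\mathrm{Irr}(M),\quad1\le k,l\le d_\rho,$$
form an orthonormal basis $\mathcal B_M$ of the functions on $M$. In particular, the characters $\chi_\rho$ are orthonormal.

**Complete reducibility.** If $N\le M$ and $\rho\in\mathrm{Irr}(M)$, then $\rho|_N$ is a direct sum of irreducible representations. Hence
$$\chi_\rho|_N=\sum_{\sigma\in\mathrm{Irr}(N)}m(\rho,\sigma)\,\chi_\sigma\tag{1}$$
for nonnegative integers $m(\rho,\sigma)$, not all zero.

We say that $\rho$ *lies above* $\sigma$ if $m(\rho,\sigma)\ge1$. In that case $d_\rho\le[M:N]\,d_\sigma$, because the translates of a copy of $\sigma$ by coset representatives span the irreducible space of $\rho$.

A matrix representation is *monomial* if each of its matrices has exactly one nonzero entry in every row and column. Every irreducible representation of a nilpotent group has a unitary monomial form [10, §8.5]. This includes all $p$-groups, and so all groups of order $2^n$. As in [3], we fix such forms for $G$ and use them to define $\mathcal B_G$. We write $c_{\rho,k,l}=(f,b_{\rho,k,l})$ and $L_G(f)=L_{\mathcal B_G}(f)$.

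Monomiality is used only in the following observation of Boneh.

**Lemma 3.1** $\;|c_{\rho,k,l}|^2\le1/d_\rho$.

**Proof** The function $b=b_{\rho,k,l}$ has modulus $0$ or $\sqrt{d_\rho}$ at every point. Hence $|(f,b)|\le\mathrm E|b|=\mathrm E|b|^2/\sqrt{d_\rho}=1/\sqrt{d_\rho}$. □

## 4 Learning Using a Class Function

Let $n=\lceil\log_2|G|\rceil$, and fix a chain of subgroups
$$\{1\}=N_0<N_1<\dots<N_t=G$$
whose successive indices are at most $q$. Note that $t\le n$. A $p$-group has such a chain with $q=p$. In a nilpotent group, $q$ can be taken to be the largest prime dividing $|G|$.

Like Boneh's algorithm, ours must sample the subgroups, step through their representations, and evaluate representations. Precisely, we assume that the following operations take time polynomial in $n$, $q$ and the degrees of the representations given as input.

* **(A1)** Multiply in $G$, and sample uniformly from $N_j$.
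* **(A2)** List the members of $\mathrm{Irr}(N_j)$ above a given member of $\mathrm{Irr}(N_{j-1})$. Evaluate the character of a member of $\mathrm{Irr}(N_j)$, and test whether two members are the same.
* **(A3)** Evaluate the chosen matrix $\rho(x)$, for $\rho\in\mathrm{Irr}(G)$ and $x\in G$.

Arithmetic on complex numbers has unit cost. For a power $G=H^t$ of a fixed group, with $N_j=H^j$, all three assumptions are immediate: the representations above $\sigma$ are the $\sigma\otimes\nu$ with $\nu\in\mathrm{Irr}(H)$ [10, §3.2]. For other groups, [3] assumes that the representations are available. Appendix A shows that (A2) can in fact be implemented from the group law.

**Theorem 4.1** *Let $G$ be a finite nilpotent group, or more generally a finite group whose irreducible representations all have monomial forms. Assume (A1)–(A3). Given $\beta,\eta,\delta\in(0,1)$ and queries to $f:G\to\{-1,1\}$, one can compute, in time polynomial in $n,q,1/\beta,1/\eta,\log(1/\delta)$, a set $S\subseteq\mathcal B_G$ of size at most $9\beta^{-8}$ and numbers $\tilde c_b$ for $b\in S$. With probability at least $1-\delta$,*

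1. *$S$ contains every $b\in\mathcal B_G$ with $|c_b|>\beta$, and*
2. *$|\tilde c_b-c_b|\le\eta$ for every $b\in S$.*

*Consequently, $f$ can be learned in time polynomial in $n,q,L_G(f),1/\epsilon,\log(1/\delta)$.*

To obtain a list with no small coefficients, take $\eta\le\beta/4$ and discard each $b$ with $|\tilde c_b|\le3\beta/4$. All coefficients of modulus above $\beta$ remain, and none of modulus at most $\beta/2$ does.

### 4.1 Finding Representations $\rho$ with $w(\rho)\ge\beta^4$

For a subgroup $N\le G$ and $\sigma\in\mathrm{Irr}(N)$, define the *weight*
$$w(\sigma)=\mathop{\mathrm E}_{x,y\in G,\;g\in N}\Big[f(xgy)\,f(xy)\,\overline{\chi_\sigma(g)}\Big]=(\psi|_N,\chi_\sigma).\tag{2}$$
The quantity in brackets can be sampled with two queries, and its second moment is $\|\chi_\sigma\|^2=1$. So Lemma 2.2 estimates $w(\sigma)$. It also estimates each coefficient $c_b=\mathrm E[f\bar b]$, since $\|b\|=1$.

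**Algorithm** SEARCH

Put $\tau=\beta^4/3$ and $S_0=\mathrm{Irr}(N_0)$.

1. For $j=1,\dots,t$:
   * a. List the members of $\mathrm{Irr}(N_j)$ that lie above some member of $S_{j-1}$.
   * b. Estimate their weights to within $\tau$. Let $S_j$ consist of those whose estimate has real part at least $2\tau$.
   * c. If $\sum_{\sigma\in S_j}d_\sigma>1/\tau$, abort and return the empty set.
2. Return $S=\{b_{\rho,k,l}:\rho\in S_t,\ 1\le k,l\le d_\rho\}$, with each coefficient estimated to within $\eta$.

The analysis rests on one lemma.

**Lemma 4.1**

* *(a) If $\rho\in\mathrm{Irr}(G)$, then $w(\rho)=\frac1{d_\rho}\sum_{k,l}|c_{\rho,k,l}|^2$.*
* *(b) For every $N\le G$, the weights on $\mathrm{Irr}(N)$ are nonnegative, and $\sum_{\sigma\in\mathrm{Irr}(N)}d_\sigma w(\sigma)=1$.*
* *(c) If $N\le M\le G$ and $\rho\in\mathrm{Irr}(M)$ lies above $\sigma\in\mathrm{Irr}(N)$, then $w(\sigma)\ge w(\rho)$.*

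We first deduce the theorem and then prove the lemma.

**Proof of Theorem 4.1** Step 1c ensures that the search continues only from sets of at most $1/\tau$ representations, each of degree at most $1/\tau$. The representations above them have degree at most $q/\tau$. So (A2) produces each list in polynomial time, and
$$|S|=\sum_{\rho\in S_t}d_\rho^2\le\tau^{-2}=9\beta^{-8}.$$
There are $t+1$ rounds of estimation. Use fresh samples in each round, and divide a failure probability of $\delta/(t+1)$ equally among its estimates. The total time is polynomial, and with probability at least $1-\delta$ all estimates are accurate. Suppose that they are.

Every member of $S_j$ has weight at least $\tau$. By (b), their degrees sum to at most $1/\tau$, so the algorithm does not abort.

Next, $S_j$ contains every $\rho\in\mathrm{Irr}(N_j)$ with $w(\rho)\ge3\tau$. This is clear for $j=0$. For $j>0$, such a $\rho$ lies above some $\sigma\in\mathrm{Irr}(N_{j-1})$. By (c) we have $w(\sigma)\ge3\tau$, so $\sigma\in S_{j-1}$ by induction. Thus $\rho$ is listed in step 1a and kept in step 1b.

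Finally, if $|c_{\rho,k,l}|>\beta$, then (a) and Lemma 3.1 give
$$w(\rho)\ge|c_{\rho,k,l}|^2/d_\rho\ge|c_{\rho,k,l}|^4>3\tau.$$
Hence $\rho\in S_t$ and $b_{\rho,k,l}\in S$. This proves both assertions about the output.

To learn $f$ given a bound $L\ge L_G(f)$, take $\beta=\epsilon/(2L)$ and $\eta=\beta^4\sqrt\epsilon/6$. Lemma 2.1 gives error at most $\epsilon/2+\epsilon/4<\epsilon$. □

**Proof of Lemma 4.1** The identity $\rho(xgy)=\rho(x)\rho(g)\rho(y)$ gives
$$f(xgy)=\sum_{\rho\in\mathrm{Irr}(G)}\ \sum_{k,r,s,l}\frac{c_{\rho,k,l}\;\rho_{r,s}(g)}{\sqrt{d_\rho}}\;b_{\rho,k,r}(x)\,b_{\rho,s,l}(y).$$
The products $b_{\rho,k,r}(x)b_{\rho,s,l}(y)$ are orthonormal on $G\times G$. Take the inner product of this expansion with the one for $g=1$, in which $\rho(1)$ is the identity matrix. Only the terms with $r=s$ survive, so
$$\psi(g)=\sum_{\rho\in\mathrm{Irr}(G)}\Big(\frac1{d_\rho}\sum_{k,l}|c_{\rho,k,l}|^2\Big)\chi_\rho(g).\tag{3}$$
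Since characters are orthonormal, this proves (a).

By (3) and (1), the restriction of $\psi$ to any subgroup $N$ is a nonnegative combination of the irreducible characters of $N$. By (2), its coefficients are the weights:
$$\psi|_N=\sum_{\sigma\in\mathrm{Irr}(N)}w(\sigma)\,\chi_\sigma.\tag{4}$$
Evaluating at $g=1$, where $\psi(1)=\mathrm E[f(xy)^2]=1$, proves (b).

For (c), write (4) for $M$ and restrict it to $N$ using (1). Comparing coefficients gives
$$w(\sigma)=\sum_{\rho'\in\mathrm{Irr}(M)}m(\rho',\sigma)\,w(\rho')\ge w(\rho).\qquad\square$$

If no bound on $L_G(f)$ is known, the usual doubling applies. For $i=1,2,\dots$, run the learner with $L=2^i$ and estimate the error of its hypothesis to within $\epsilon/10$, allowing total failure probability $\delta2^{-i}$. Stop when the estimate is at most $0.85\epsilon$. With probability at least $1-\delta$, this happens no later than the first $L\ge L_G(f)$, and the accepted hypothesis has error below $\epsilon$.

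## 5 Applications

Boneh's main application also has a short proof. In a *$G$-decision tree*, each internal node names a normal subgroup of $G$ and branches on the coset containing the input. Each leaf is labeled $1$ or $-1$.

**Theorem 5.1** (Boneh [3]) *If $f$ is computed by a $G$-decision tree with $m$ leaves, then $L_G(f)\le m$.*

**Proof** The inputs that reach a given leaf, if there are any, form a coset of a normal subgroup $N$, the intersection of the subgroups on its path. The indicator $u$ of this coset is a function on $G/N$. It is therefore a combination of the $|G/N|$ members of $\mathcal B_G$ that come from representations of $G/N$. Since $\|u\|^2=1/|G/N|$, the Cauchy–Schwarz inequality gives $L_G(u)\le1$. The function $f$ is a signed sum of at most $m$ such indicators. □

By Theorem 4.1, these trees can be learned in time polynomial in $n,q,m,1/\epsilon$ and $\log(1/\delta)$.

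## 6 Conclusions

The weights needed for a KM search over a finite group are the character coefficients of the single function $\psi$. Their properties follow from orthogonality and complete reducibility, along any chain of subgroups.

Lemma 4.1 holds for every finite group. Given (A1) and (A2), step 1 therefore finds all representations with $w(\rho)\ge\beta^4$ in any finite group. Monomiality serves only to guarantee that a representation with a large coefficient has a large weight.

## A Constructing the Representations

The proof of Theorem 4.1 does not depend on this appendix. Its purpose is to supply the access to representations that both [3] and Section 4 assume. The construction is the classical choice between inducing and extending at a step of prime index, which also underlies the algorithm of Baum and Clausen [2].

Let $G$ be nilpotent. Choose the chain so that $N_{j-1}$ is normal of prime index $p_j$ in $N_j$, and fix $g_j\in N_j\setminus N_{j-1}$. Encode each element by the exponents in its unique expression $g_t^{a_t}\cdots g_1^{a_1}$ with $0\le a_j<p_j$. Assume that multiplication in this encoding takes polynomial time. We count exact complex arithmetic, including zero tests and extraction of roots, at unit cost.

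**Theorem A.1** *In this setting (A1) and (A2) hold. Moreover, the learning conclusion of Theorem 4.1 holds without (A3).*

**Proof** Random exponents give uniform samples from $N_j$, and inverses are computed as $x^{|G|-1}$. Store a representation of $N_j$ by its matrices at $g_1,\dots,g_j$, so that evaluating it is matrix multiplication. By Schur's lemma, two irreducible representations $\rho,\rho'$ are equivalent exactly when the linear system $X\rho(g_i)=\rho'(g_i)X$, $i\le j$, has a nonzero solution.

It remains to list the representations above a unitary $\sigma\in\mathrm{Irr}(N_{j-1})$. Write $N=N_{j-1}$, $M=N_j$, $g=g_j$ and $p=p_j$, and put $\sigma^s(x)=\sigma(sxs^{-1})$ for $s\in M$. By Frobenius reciprocity [10, §7.2], the representations above $\sigma$ are the irreducible constituents of $\mathrm{Ind}_N^M\sigma$, which has degree $pd_\sigma$. Test whether $\sigma^g$ is equivalent to $\sigma$.

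*Suppose it is not.* The elements $s$ for which $\sigma^s$ is equivalent to $\sigma$ form a proper subgroup of $M$ containing $N$. Since $p$ is prime, this subgroup is $N$. This is Mackey's criterion for $\mathrm{Ind}_N^M\sigma$ to be irreducible [10, §7.4], so the list has one member. Its matrix at $x$ has $(a,b)$ block $\sigma(g^{-a}xg^b)$ when $g^{-a}xg^b\in N$ and zero otherwise, for $0\le a,b<p$. This matrix is unitary.

*Suppose it is.* The test returns an invertible $X$ with $X\sigma(x)X^{-1}=\sigma(gxg^{-1})$ for all $x\in N$. Both $\sigma(g^p)^{-1}X^p$ and $X^*X$ commute with $\sigma$, so both are scalar. Rescale $X$ so that $X^p=\sigma(g^p)$. Then $X$ is a multiple of a unitary matrix and $X^p$ is unitary, so $X$ is unitary. For each $p$-th root of unity $\zeta$, the two relations on $X$ show that
$$g^ax\longmapsto(\zeta X)^a\sigma(x),\qquad a\in\mathbb Z,\ x\in N,$$
is a well-defined representation of $M$. It extends $\sigma$, so it is irreducible. An equivalence between two of these extensions commutes with $\sigma$ and is therefore scalar. Hence the $p$ extensions are pairwise inequivalent. Their degrees sum to $pd_\sigma$, so they form the whole list. This proves (A2).

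To learn without (A3), use the unitary matrices just constructed in step 2 of SEARCH. Step 1 depends only on characters, so it is unchanged. The span of the entries of a representation does not depend on its matrix form. Hence neither does the omitted mass $\sum_{b\notin S}|c_b|^2$ in the proof of Lemma 2.1. That mass is still at most $\beta L_G(f)$, and the same error bound follows. □
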